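# Waves in the Trap: The Renewal Law of Prefix-Cache Collapse Can Fail Arbitrarily Close to FIFO

Claude

*Autonomous unpublished manuscript*

## Abstract

Valse and Jannesari model a collapsed prefix cache as an overloaded FIFO fluid queue in which every turn misses, and prove that all its states converge to one self-similar regime. We show that this law can fail under an arbitrarily small change of the service order. We study an overloaded all-miss engine with Poisson sessions, bounded concurrency and finite-variance tool times, in which follow-ups gain priority $\omega$ times as fast as first turns. Let $a_k$ be the load of turn $k\le K$. If $(\omega-1)a_{k+1}<\omega a_k$ for all $k<K$, the law holds almost surely with a modified root. If all these inequalities are reversed, then almost surely the wait divided by time has no limit, whatever the initial backlog. For two-turn sessions with $a_2>a_1$, and for geometrically growing loads, the two cases meet at a sharp threshold, which can be arbitrarily close to $\omega=1$. In the second case a long initial stall makes the normalized wait oscillate forever by a factor above $a_K/(\rho a_1)$ with high probability, where $\rho$ is the total load. Finally, in the fluid model of a fixed 20-turn workload with linear costs and $1<\rho\le1.8$, every small change in the aging rate of the eleventh turn makes the self-similar regime unstable.

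## 1 Introduction

An LLM agent resends its growing context at every turn. When the queue is long, that context is evicted before it can be reused, and the engine falls into a trap in which it recomputes everything [1, 2, 3]. Valse and Jannesari [1] describe the trap by their model F, a fluid FIFO server to whose tail each unfinished session returns. They prove that above the all-miss capacity every initial state approaches the same self-similar regime. Waits and backlog then grow linearly, with slopes given by a Perron root.

**The question.** How much of this needs exact FIFO? A natural departure is to favour sessions already under way, by letting a follow-up gain priority slightly faster than a first turn. Nothing starves and no capacity is wasted, so one might expect only the slopes to change. We show that the slopes can cease to exist.

**Contributions.**

1. **A threshold for the law** (§3). For a stochastic all-miss engine, the renewal recursion of [1] becomes an inequality with signed coefficients. When they are all positive, the law holds almost surely. When all but the last are negative, it fails almost surely (Theorem 1). For two turns, or geometrically growing loads, this decides every boost $\omega$ except the threshold itself.
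2. **Large waves from a small boost** (§3). In the second case we bound the size of the oscillation after a long stall (Theorem 2). For every $\omega>1$, suitable two-turn workloads make it arbitrarily large (Corollary 3).
3. **Instability for a fixed workload** (§4). We give a condition under which perturbing the aging rate of one turn, however slightly, destabilizes the fluid regime (Theorem 4). It holds for an idealized form of the step-budget workload of [1].

As in model F, we assume that every turn misses. The results are mathematical, and we report no engine runs.

## 2 Model E: the trap with aging priorities

**Workload.** A session has $T\le K$ turns, where $K\ge2$ and $G_k=P(T\ge k)>0$ for $k\le K$. Turn $k$ costs $c_k>0$ seconds. At session rate $\lambda$, put
$$a_k=\lambda c_kG_k,\qquad a_{K+1}=0,\qquad \rho=\sum_k a_k .$$
We assume $\rho>1$ throughout. A *step budget* is a workload with $T\equiv K$.

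**The engine.** Fix a boost $\omega\ge1$.

- (E1) Sessions $1,2,\dots$ arrive at the points $\tau_1<\tau_2<\dots$ of a Poisson process of rate $\lambda$, with i.i.d. turn counts. Finitely many extra sessions, such as an initial backlog or a burst, may enter at fixed times $\ge0$ and at any turn.
- (E2) Every turn misses, so turn $k$ needs work $c_k$.
- (E3) Between turns a session makes a tool call. Tool times are i.i.d. with finite variance and may be zero. Arrivals, turn counts and tool times are independent.
- (E4) The engine is switched on at a time $s\ge0$, the *stall*. From then on it never idles while a request waits. At most $B$ requests run at once, without preemption, sharing one unit of work per second.
- (E5) The priority of a waiting follow-up is its wait. That of a first turn is its wait divided by $\omega$. Only a request of top priority may start, with ties broken by a fixed rule.
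- (E6) Start times and service shares may depend on the history of the started requests and of the top waiting request, and on independent randomness. They do not depend on the requests queued behind.

At $\omega=1$ the order is FIFO. Rule (E6) covers an engine that admits the top request as soon as it fits in memory.

Let $N(t)$ be the number of sessions present. Let $W(t)$ be the top priority among requests still waiting after the events at time $t$, or 0 if there are none. We call $W$ the *wait*. Under FIFO it is the age of the oldest waiting request.

**Orbits.** Put $g(t)=t-W(t)$ and $g(0-)=0$. This function is non-decreasing and tends to infinity (Lemma 2). Write $v\prec t$ if $g(t-)\le v\le g(t)$. An *orbit* is a sequence $(t_n)_{n\in\mathbb Z}$ with $t_n\prec t_{n+1}$ for all $n$. Orbits are non-decreasing, and every pair $v\prec t$ extends to one.

The *stamp* of a request is its start time minus its priority at that time. A follow-up's stamp is the time it joined the queue. If the first turn of session $i$ starts at $\sigma_i$, its stamp is
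$$v_i=(1-1/\omega)\sigma_i+\tau_i/\omega ,$$
which increases strictly with $i$. Let $Y(t)=\#\{i:v_i\le t\}$, and write $Y_n=Y(t_n)$ along an orbit.

The *reference orbit* of session $i$ has $t_0=v_i$, $t_1=\sigma_i$ and $t_{n-1}=g(t_n-)$ for $n\le0$. Its later terms are chosen as small as possible. On it, $Y_0=i$. Finally, define
$$\kappa=1+(\omega-1)a_1,\qquad \alpha_k=\frac{\omega a_k-(\omega-1)a_{k+1}}{\kappa},\qquad \Lambda=\sum_k\alpha_k=1+\frac{\rho-1}{\kappa}.$$

**Lemma 1 (the signed recursion).** *Almost surely, uniformly over orbits as $t_n\to\infty$,*
$$Y_n\ \ge\ \sum_{k=1}^K\alpha_kY_{n-k}-O(Y_n^{3/4}).\tag{1}$$
*At index 0 of the reference orbits, equality holds up to the same error.*

The characteristic equation $\sum_k\alpha_kz^{-k}=1$ is equivalent to
$$\big(\omega-(\omega-1)z\big)\sum_ka_kz^{-k}=1.\tag{2}$$
The left side equals $\rho$ at $z=1$ and decreases strictly to zero on the range where it is positive. So (2) has exactly one positive root $z$, and $z>1$. At $\omega=1$ it is the Perron root of [1].

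## 3 A threshold for the renewal law

**Theorem 1 (convergence and its failure).** *In model E, $\liminf_{t\to\infty}W(t)/t>0$ almost surely, for every $\omega\ge1$.*

*(a) If $(\omega-1)a_{k+1}<\omega a_k$ for all $k<K$, then almost surely*
$$\frac{W(t)}t\to1-\frac1z,\qquad \frac{N(t)}t\to\lambda-D,\qquad D=\lambda\big(\omega-(\omega-1)z\big)E[z^{-T}].$$

*(b) If $(\omega-1)a_{k+1}>\omega a_k$ for all $k<K$, then almost surely $W(t)/t$ has no limit. For a step budget, almost surely $N(t)/t$ has no limit either.*

In particular, suppose that $a_{k+1}/a_k$ equals the same $q>1$ for all $k<K$. Then the law holds for $\omega<q/(q-1)$ and fails for $\omega>q/(q-1)$.

**Theorem 2 (size of the waves).** *Assume the condition of Theorem 1(b) and fix $\varepsilon>0$. With probability tending to 1 as the stall $s\to\infty$, the following hold.*

*(a) The wait satisfies*
$$\liminf_{t\to\infty}\frac{W(t)}t\le\frac{(\Lambda-1)a_1}{\rho+(\Lambda-1)a_1}+\varepsilon,\qquad \limsup_{t\to\infty}\frac{W(t)}t\ge\frac{(\Lambda-1)a_K}{\Lambda\rho}-\varepsilon .$$
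*For small $\varepsilon$, the ratio of the upper to the lower limit therefore exceeds $a_K/(\Lambda a_1)$, which exceeds $a_K/(\rho a_1)$.*

*(b) For a step budget and a fixed $0<\eta<(\Lambda-1)(1-a_K/\rho)$, there are arbitrarily large $t$ such that fewer than $\varepsilon t$ sessions finish in $(t,(1+\eta)t]$.*

**Corollary 3 (no neighbourhood of FIFO obeys the law for all workloads).** *For every $\omega>1$, $\rho>1$ and $L>1$, there is a two-turn step budget of load $\rho$ on which, almost surely, neither $W(t)/t$ nor $N(t)/t$ converges. With probability tending to 1 as $s\to\infty$, the upper and lower limits of $W(t)/t$ differ by a factor above $L$.*

*Proof.* Take $c_2/c_1>\max\{\omega/(\omega-1),\ \rho L\}$. ∎

For example, let $c_2=100c_1$ and $\rho=2$. Under FIFO the normalized wait converges. With a 2% boost and a long stall, it swings forever by a factor above 50, with high probability.

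**A 20-turn budget.** The MIRROR workload of [1] has prompts of $L_k=2000+650(k-1)$ tokens, and nearly all its sessions run 20 turns. We idealize it as $T\equiv20$ with $c_k\propto L_k$. The law then holds for $\omega\le4$ and fails for $\omega\ge22.1$. At $\omega=23$ and $\rho=1.5$, Theorem 2 gives swings by a factor above 5, and recurring intervals $(t,1.32t]$ in which almost no session finishes.

**Remark 1 (FIFO with a cache).** Valse, Samani and Jannesari [4, Theorem 1] study greedy FCFS admission with LRU eviction of whole private contexts. At unit speed and $\rho>1$, they prove that hits almost surely cease and that the queue grows with slope at least $(\rho-1)/\sum_kc_k$. Our proof of Theorem 1(a) is pathwise and does not use (E6). Finitely many hits change its work accounting by a bounded amount. So, with bounded concurrency and finite-variance tool times, their bound sharpens to the limit $N(t)/t\to\lambda(1-E[z^{-T}])$.

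**Proof idea.** The wave is easiest to see in the fluid. Suppose that only first turns wait and that the oldest has waited $w$. The engine admits $w/\kappa$ seconds' worth of arrivals before their follow-ups take top priority. While it serves turn $k+1$ of this cohort, the top follow-up priority rises at rate $1-a_k/a_{k+1}$. The priority of the oldest new session rises at rate $1/\omega$. Condition (b) says that the first rate is larger, so nobody else enters until the cohort has left. The oldest new session has then waited $\Lambda w$, and the next wave begins.

For arbitrary paths we use a maximum principle: up to noise, the largest growth of $Y$ over $K$ steps of an orbit must recur forever. A convergent path must therefore already be self-similar to within the size of the future noise. An unusually large fluctuation of the arrivals violates this, and the engine cannot anticipate it. Appendix A has the proofs.

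**What is new.** Following the queue along orbits is the idea of [1], and the discipline is Kleinrock's [5]. We add the signed inequality, the maximum principle and the resulting almost-sure dichotomy. Among the results known to us, [1] gives convergence for the FIFO fluid and [4] a linear lower bound for a FIFO engine. Neither treats aging priorities.

## 4 A fixed workload: one turn is enough

In Corollary 3 the workload depends on $\omega$. We now fix the workload and give turn $k$ the priority (wait)$/w_k$, with all weights $w_k$ near 1. We work in the fluid with zero tool time, as model F does.

If all turns are served at a common priority $W(t)$, the turn-$k$ requests served at $t$ joined at $g_k(t)=t-w_kW(t)$. Their sessions arrived at $g_1\circ\dots\circ g_k(t)$. From the empty state, work conservation reads
$$\sum_ka_k\;g_1\circ\dots\circ g_k(t)=t.\tag{3}$$
A *fluid solution* is a $C^1$ function $W$ on an interval $(0,t^*]$ that satisfies (3), with $0<g_k(t)<t$ and $g_k'>0$ for all $k$.

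Let $z_0$ be the root of (2) at $\omega=1$, and put $b_k=a_kz_0^{-k}$, so that $\sum_kb_k=1$. For weights near 1 there is exactly one self-similar solution $W(t)=\nu t$, and $\nu\to1-1/z_0$ as the weights tend to 1. Under FIFO it is the only fluid solution (Appendix B).

**Theorem 4 (instability next to FIFO).** *Suppose that for some $j<K$,*
$$\sum_kk\,b_k<2j\sum_{k>j}b_k.\tag{4}$$
*Let $w_{j+1}=1+\varepsilon$ and let all other weights be 1. There is $c>0$ such that every sufficiently small $\varepsilon\ne0$ has the following property. For some non-real $\zeta$ with $\operatorname{Re}\zeta\ge c$, and for all sufficiently small real $\delta$, there is a fluid solution on $(0,1/2]$ with*
$$W(t)/t=\nu+\delta\operatorname{Re}t^{\zeta}+O(t^{2\operatorname{Re}\zeta})\qquad(t\downarrow0).$$
*Condition (4) holds with $j=10$ for the 20-turn budget of §3 at every load $1<\rho\le1.8$.*

So a continuum of solutions leaves the empty state. Restarting one of them at a small time gives trapped states that are arbitrarily close to self-similar, in relative terms, and then leave a fixed neighbourhood of that regime. The growth exponent stays at least $c$ as $\varepsilon\to0$.

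**Remark 2 (a workload without these modes).** If $\sum_kk^2(a_{k+1}-a_k)^+<1$, then for all weights near 1 the linearization of (3) has no mode $t^{1+\zeta}$ with $\operatorname{Re}\zeta\ge0$. For the standard workload of [1], with $G_k=(14/15)^{k-1}$, $K=60$ and costs taken proportional to $L_k$, the sum is below $0.32\rho$. For $1<\rho\le1.8$, the idealized forms of the two workloads of [1] thus fall on opposite sides.

## 5 Related work

**The trap.** Lu et al. [2] and Huang and Liu [3] measure the collapse and test controls against it. Valse and Jannesari [1] give the renewal law, and [4] locates the stability boundary of a stochastic FCFS engine with a cache. The self-similar FIFO regime goes back to the steady solutions of Khanin et al. [6].

**Priorities and oscillation in queues.** Stanford, Taylor and Ziedins [7] analyse Kleinrock's discipline through a maximum priority process closely related to $W$. Oz, Shneer and Ziedins [8] study it in heavy traffic and overload. Those models have no feedback. Oscillation is known in FIFO networks with several stations [9]. It also occurs in overloaded polling systems [10], where the discipline itself imposes a cycle. Ao et al. [11] find a different instability in LLM serving, caused by memory growth during decoding.

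**Methods.** That noise prevents convergence to an unstable point is a principle familiar from Pemantle [12]; we use none of his results. Theorem 4 rests on the classical sensitivity of difference equations to small changes in their delays [13, Ch. 9]. Its solutions are built by the parameterization method [14].

## 6 Limitations

**The theory.** Theorem 1 leaves convergence undecided when $\alpha_1,\dots,\alpha_{K-1}$ do not share a strict sign. For the 20-turn budget this leaves roughly $4.1\le\omega\le22.1$ open. Part (b) needs increasing loads $a_k$, so it never applies to the standard workload of [1]. It also gives no lower bound on the amplitude, which we obtain only after a long stall. Theorem 4 is local and concerns the fluid. The size of the departure depends on $\varepsilon$, and we do not show that its solutions never return.

**The model.** Misses are assumed. The linear growth of the wait is consistent with this assumption, but for $\omega>1$ we do not derive it from an eviction rule. Model E conserves work, so our results do not affect the drain threshold $\rho=1$.

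## 7 Conclusion

The renewal law survives Poisson arrivals, tool calls, bounded concurrency and a boost for follow-ups below an explicit level. It cannot be extended to any fixed boost $\omega>1$ for all workloads. When the load grows fast enough from turn to turn, the normalized wait oscillates forever, and after a long stall the oscillation can be arbitrarily large.

## References

1. A. Valse and A. Jannesari. Inside the trap: a renewal law for prefix-cache collapse in LLM agent serving. arXiv:2611.08902, 2026.
2. C. Lu, B. Zhou, Y. Lin and D. Ustiugov. When cache pressure becomes a trap: metastability in agent serving. arXiv:2611.02543, 2026.
3. W. Huang and J. Liu. Bursts that outlast themselves: persistent degradation in prefix-cached agent serving. arXiv:2611.13412, 2026.
4. A. Valse, M. Samani and A. Jannesari. Prefix-cache thrashing: stability limits and admission control in LLM agent serving. arXiv:2612.29390, 2026.
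5. L. Kleinrock. A delay dependent queue discipline. *Naval Res. Logist. Quart.* 11, 1964.
6. K. Khanin, D. Khmelev, A. Rybko and A. Vladimirov. Steady solutions for FIFO networks. *Moscow Math. J.* 1, 2001.
7. D. A. Stanford, P. Taylor and I. Ziedins. Waiting time distributions in the accumulating priority queue. *Queueing Syst.* 77, 2014.
8. B. Oz, S. Shneer and I. Ziedins. Static vs accumulating priorities in healthcare queues under heavy loads. arXiv:2003.14087, 2020.
9. M. Bramson. Instability of FIFO queueing networks. *Ann. Appl. Probab.* 4, 1994.
10. M. Frolkova, S. Foss and B. Zwart. Random fluid limit of an overloaded polling model. arXiv:1301.4362, 2013.
11. R. Ao, J. Dong, G. Luo and D. Simchi-Levi. Service-induced congestion in memory-constrained LLM serving. arXiv:2606.15555, 2026.
12. R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18, 1990.
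13. J. K. Hale and S. M. Verduyn Lunel. *Introduction to Functional Differential Equations.* Springer, 1993.
14. X. Cabré, E. Fontich and R. de la Llave. The parameterization method for invariant manifolds I. *Indiana Univ. Math. J.* 52, 2003.

## Appendix A. Model E: proofs

Constants $C$ are deterministic. They may depend on the workload, $\lambda$, $\omega$, $B$ and the number of extra sessions, but not on $s$. Numbered sessions are those of the Poisson stream.

**Noise.** Among the first $i$ sessions, let $S_k(i)$ count those with $T\ge k$, and let $Z(i)$ be the longest tool time. With $\tau_0=Z(0)=0$, put
$$\xi_i=i-\lambda\tau_i,\qquad R(i)=1+Z(i)+\max_{j\le i}\max_k|S_k(j)-G_kj|,$$
$$H_1(m)=1+\frac{|\xi_m|}{\sqrt m}+m^{1/4}\sup_{i\ge m}\frac{R(i)}{i^{3/4}},\qquad H_2(m)=m^{1/4}\sup_{i\ge m}\frac{|\xi_i-\xi_m|}{i^{3/4}},$$
and $H=H_1+H_2$. Then
$$\sqrt m+R(i)+|\xi_i|\le H(m)\,m^{-1/4}i^{3/4}\qquad(i\ge m).\tag{5}$$

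Doob's inequality and $E[Z(n)^2]\le Cn$ give $E[R(n)+\max_{i\le n}|\xi_i|]\le C\sqrt n$. Summing over the blocks $2^jm\le i<2^{j+1}m$ shows that $\sup_mE[H(m)]<\infty$. In particular,
$$H_0=\sup_{i\ge0}\,(1+i)^{-3/4}\big(R(i)+|\xi_i|+|\xi_{i+1}|\big)$$
is almost surely finite, and so $H(m)=O(m^{1/4})$. We work on this event.

### A.1 The recursion

**Lemma 2 (order).**

*(i) Every request starts. The function $g$ is non-decreasing, right-continuous and unbounded. A request with stamp $v$ and start time $t$ has $v\prec t$.*

*(ii) Let $v\prec t$. A request with stamp below $v$ starts no later than $t$. One with stamp above $v$ starts no earlier than $t$.*

*(iii) If an orbit has $Y_n=i\ge1$, then for $k\ge0$ its $Y_{n-k}$ is at least the value $Y_{-k}$ on the reference orbit of $i$.*

*Proof.* (i) A waiting request outranks every first turn that arrives after it. So only finitely much work can pass it, and it starts.

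For a request $r$ that joins at $u$, let $g_r(t)=t$ for $t\le u$. For $t>u$, let $g_r(t)=u$ for a follow-up and $g_r(t)=(1-1/\omega)t+u/\omega$ for a first turn. Each $g_r$ is continuous and non-decreasing. The value $g(t)$ is the minimum of $g_r(t)$ over the requests that start after $t$. The value $g(t-)$ is the minimum over those that start at or after $t$.

This gives monotonicity and right-continuity. Since every request starts, $g\to\infty$. If $r$ starts at $t$, its stamp $g_r(t)$ is at least $g(t-)$, and it is at most $g(t)$ by (E5).

(ii) A request that starts after $t$ has stamp at least $g(t)\ge v$. One that starts before $t$ has stamp at most $g(t-)\le v$.

(iii) We have $t_n\ge v_i$. Now use $t_{j-1}\ge g(t_j-)$ and induction. ∎

Let $I(t)$ be the idle time in $[0,t]$, stall included. Let $F(t)$ count the sessions finished by $t$. Along an orbit put
$$d_n=\kappa\Big(Y_n-\sum_k\alpha_kY_{n-k}\Big),\qquad J_n=\omega I(t_n)-(\omega-1)I(t_{n+1}).$$

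**Lemma 3 (work and priority).** *Along every orbit,*
$$\Big|\lambda\big(t_n-I(t_n)\big)-\sum_ka_kY_{n-k}\Big|+\Big|F(t_n)-\sum_kP(T=k)Y_{n-k}\Big|\le CR(Y_{n-1}),\tag{6}$$
$$d_n\ge\xi_{Y_n+1}+\lambda J_n-CR(Y_n).\tag{7}$$
*On the reference orbit of session $i$,*
$$|d_0-\xi_i-\lambda J_0|\le CR(i).\tag{8}$$
*There is a finite random $s_0$, not depending on $s$, such that the engine never idles after $\max(s,s_0)$.*

*Proof.* Call a session *in transit* at $t$ if one of its turns has started by $t$ and that turn, together with any tool call after it, did not end before $t$. For one of the first $i$ sessions, such a turn completes no earlier than $t-Z(i)$. At most $B$ of these turns started before $t-Z(i)$, and at most $B$ complete after $t$. The others receive all their work in $[t-Z(i),t]$. So at most $2B+Z(i)/\min_kc_k$ of the first $i$ sessions are in transit at any time.

Fix $k$. If $i>Y_{n-k}$, then $v_i>t_{n-k}$. By Lemma 2(ii), the first turn of session $i$ starts no earlier than $t_{n-k+1}$. Its second turn then has stamp above $t_{n-k+1}$. By induction, its turn $k$ receives no work by $t_n$.

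If $i<Y_{n-k}$, its first turn starts by $t_{n-k+1}$. Unless the session is in transit at that time, its second turn has stamp below $t_{n-k+1}$. By induction its turn $k$, if it has one, is complete by $t_n$, unless the session is in transit at one of $t_{n-k+1},\dots,t_n$.

The work done by $t_n$, which is $t_n-I(t_n)$, is therefore within $CR(Y_{n-1})$ of $\sum_kc_kS_k(Y_{n-k})$. Counting last turns in the same way gives the estimate for $F$. This proves (6).

Applying (6) at $n$ and $n+1$ gives
$$\big|d_n-Y_n+\lambda\big(\omega t_n-(\omega-1)t_{n+1}\big)-\lambda J_n\big|\le CR(Y_n).$$
On the reference orbit of $i$ we have $\omega t_0-(\omega-1)t_1=\tau_i$, which gives (8).

On a general orbit, let $j=Y_n+1$. Then $v_j>t_n$, so $\sigma_j\ge t_{n+1}$. We claim that
$$t_n\le(1-1/\omega)t_{n+1}+\tau_j/\omega .$$
If $\sigma_j=t_{n+1}$, the right side is $v_j$. Otherwise session $j$ starts after $t_{n+1}$, so the right side is at least $g(t_{n+1})\ge t_n$. Hence $\omega t_n-(\omega-1)t_{n+1}\le\tau_j$, which gives (7).

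Finally, suppose that the engine idles at $t\ge s$, and let $A(t)$ count the Poisson arrivals so far. Each has finished or is in transit. So the work done is at least $\rho A(t)/\lambda-CR(A(t))=\rho t+o(t)$. This bound does not involve $s$, and it exceeds $t$ for all $t$ beyond some $s_0$. ∎

*Proof of Lemma 1.* On each path $J_n$ is bounded. Use (7), (8) and $H_0<\infty$. ∎

### A.2 Limits

By Lemmas 1 and 2(iii), $Y_n\le\sum_k\alpha_k^+Y_{n-k}+o(Y_n)$ along every orbit. So the ratios $Y_n/Y_{n-1}\ge1$ are eventually bounded.

Any sequence of orbits with $t_0\to\infty$ has $t_j\to\infty$ for each $j$. It therefore has a subsequence along which $Y_j/Y_0\to x_j\in(0,\infty)$ for every $j\in\mathbb Z$. Call $(x_j)$ a *profile*. Along that subsequence, (6) gives
$$\lambda t_j/Y_0\to u_j:=\sum_ka_kx_{j-k}.$$
Call the sample path *regular* if its only profile is $(z^j)$. On a regular path, $Y_j/Y_0\to z^j$ uniformly over orbits as $t_0\to\infty$.

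We use the following consequence of the Perron–Frobenius theorem.

**(PF)** Suppose that a positive sequence satisfies $x_j=\sum_{k=1}^p\beta_kx_{j-k}$ for all $j\le j_0$, with every $\beta_k>0$. Then it is geometric on that range, and its ratio is the positive characteristic root.

Indeed, the companion matrix is primitive, so its powers map the nonnegative cone into cones that shrink to the Perron ray. Each state vector of the sequence lies in all these cones.

**Lemma 4 (regular paths).** *A regular path has the limits stated in Theorem 1(a). Conversely, a path is regular if $W(t)/t$ converges, or if the workload is a step budget and $N(t)/t$ converges.*

*Proof.* On a regular path, $t_{-1}/t_0\to u_{-1}/u_0=1/z$. Taking $t_{-1}=g(t_0)$ gives the limit of $W(t)/t$. By (6) and (2),
$$F(t)/t\to\lambda E[z^{-T}]\Big/\sum_ka_kz^{-k}=D ,$$
which gives the limit of $N(t)/t$.

For the converse, it suffices to show that all profiles equal $(r^j)$ for one $r$. A profile of reference orbits satisfies $x_0=\sum_k\alpha_kx_{-k}$ by Lemma 1, and this then forces $r=z$.

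Suppose that $W(t)/t\to1-q$. Then $u_{j-1}=qu_j$ in every profile, so $q>0$. Also $v_i/\sigma_i\to q$, so $\tau_i/v_i\to\omega-(\omega-1)/q$. This limit is positive, because (6) gives $\lambda v_i\le\rho i+o(i)$. Hence $Y(t)/t$ tends to a positive constant, and every profile is $(q^{-j})$.

Suppose instead that $T\equiv K$ and $N(t)/t$ converges. Then $F(t)/(\lambda t)$ has a limit $d$. By (6), $x_{j-K}=du_j$ in every profile, so $d>0$ and
$$(1/d-a_K)\,x_j=\sum_{k<K}a_kx_{j+K-k}\qquad(j\in\mathbb Z).$$
The coefficient on the left is positive because the right side is. Apply (PF) to the reversed sequence. ∎

*Proof of the first claim of Theorem 1.* Suppose that $W(t)/t\to0$ along a sequence of times. The orbits with $t_1=t$ and $t_0=g(t)$ give a profile with $u_1=u_0$. Profiles are non-decreasing, so $x_{-K}=\dots=x_0$. Then (1) gives $x_0\ge\Lambda x_0$, which is false. ∎

*Proof of Theorem 1(a).* All $\alpha_k$ are positive. By (1) and the upper bound at the start of this subsection, every profile satisfies $x_j=\sum_k\alpha_kx_{j-k}$ on $\mathbb Z$. By (PF) the path is regular, and Lemma 4 applies. ∎

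### A.3 The maximum principle

From now on assume the condition of Theorem 1(b), and put $\theta_k=-\alpha_k>0$ for $k<K$. The characteristic equation gives
$$z^K=\alpha_K-\sum_{k<K}\theta_kz^{K-k}<\Lambda.\tag{9}$$
Fix a shift $y\ge0$ and write $X_n=Y_n+y$. Let $Q(i)=X_0/X_{-K}$, evaluated on the reference orbit of $i$. By Lemma 2(iii), along every orbit with $Y_n\ge1$,
$$X_n/X_{n-K}\le Q(Y_n).\tag{10}$$

**Lemma 5 (maximum principle).** *Let $m\ge1$ and $0<h\le(m+y)^{1/4}/2$. Suppose that on the reference orbit of every $i\ge m$,*
$$X_0+\sum_{k<K}\theta_kX_{-k}\le\alpha_KX_{-K}+hX_0^{3/4},\tag{11}$$
$$X_K+\sum_{k<K}\theta_kX_{K-k}\ge\alpha_KX_0-hX_K^{3/4}.\tag{12}$$
*Put $\ell=\max\{z^K,\limsup_iQ(i)\}$ and $\beta=5\alpha_K/(1-z^{-K/4})$. Then*
$$Q(i)\le\ell+\beta h(i+y)^{-1/4}\qquad\text{for all }i\ge m.$$

*Proof.* By (11), $1\le Q(i)\le2\alpha_K$ for $i\ge m$. Let $\Psi(i)=Q(i)-\beta h(i+y)^{-1/4}$, and suppose that $\Psi$ exceeds $\ell$ somewhere on $i\ge m$. Since $\limsup\Psi\le\ell$, it attains its maximum over this range at some $i$.

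Write $Q=Q(i)$. Maximality gives $Q(j)\le Q$ for all $j\ge i$. On the reference orbit of $i$, (10) therefore gives $X_{K-k}\le QX_{-k}$ for $0\le k<K$. Using (12), then (11), and $QX_{-K}=X_0$,
$$\begin{aligned}X_K&\ge\alpha_KX_0-Q\sum_{k<K}\theta_kX_{-k}-hX_K^{3/4}\\&\ge QX_0-QhX_0^{3/4}-hX_K^{3/4}\\&\ge QX_0-4\alpha_KhX_0^{3/4}.\end{aligned}$$
In particular $X_K/X_0\ge\Psi(i)>z^K$. By (10) again,
$$\Psi(Y_K)\ge\frac{X_K}{X_0}-\beta hX_K^{-1/4}\ge Q-\big(4\alpha_K+\beta z^{-K/4}\big)hX_0^{-1/4}>\Psi(i).$$
This contradicts the choice of $i$. ∎

**Lemma 6 (rigidity).** *On a regular path, for all large $m$, every orbit with $Y_1\ge m$ satisfies*
$$|Y_{-k}-z^{-k}Y_0|\le CH(m)\,m^{-1/2}\,Y_0\qquad(0\le k<K).$$

*Proof.* Put $\epsilon=H(m)m^{-1/2}$, which tends to 0. For large $m$, all $|J_n|$ are at most $\sqrt m$. By (5), (7) and (8), Lemma 5 then applies with $y=0$ and $h=CH(m)m^{-1/4}$. Regularity gives $\ell=z^K$.

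Let $p_n=z^{-n}Y_n/Y_0$. By regularity, $p_n\le2$ for $|n|\le K$ once $m$ is large. For $1\le n\le K$, Lemma 5 and (10) give
$$p_n\le p_{n-K}+C\epsilon.\tag{13}$$
Divide (7) by $\kappa z^nY_0$, and use $\alpha_Kz^{-K}=1+\sum_{k<K}\theta_kz^{-k}$. Together with (13), this gives
$$\sum_{k<K}\theta_kz^{-k}(p_{n-K}-p_{n-k})\le C\epsilon\qquad(1\le n\le K).$$

Choose $n$ so that $p_{n-K}$ is the largest of $p_{1-K},\dots,p_0$. Whenever $n-k\ge1$, (13) lets us replace $p_{n-k}$ by $p_{n-k-K}$ at a cost of $C\epsilon$. The sum then compares the largest of these $K$ numbers with each of the others, with fixed positive coefficients. So all of them lie within $C\epsilon$ of the largest, and hence of $p_0=1$. ∎

### A.4 Proof of Theorem 1(b)

By Lemma 4, the event $\mathcal R$ that the path is regular coincides with the event that $W(t)/t$ converges. It suffices to prove $P(\mathcal R)=0$.

Let $\mathcal F_m$ be generated by $\tau_1,\dots,\tau_m$ together with all turn counts, tool times and engine randomness. Before $\sigma_m$, no later session is started or has top priority. By (E6), the stamps $v_1,\dots,v_m$ and the restriction of $g$ to $[0,\sigma_m)$ are therefore $\mathcal F_m$-measurable. Define
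$$U(m)=m^{-1/2}\max\big\{|Y(t)-zY(v)|:\ v\prec t,\ \ z^{5/4-K}m\le Y(t)\le z^{7/4-K}m\big\},$$
with $\max\emptyset=0$. Since $K\ge2$, these times have $Y(t)<m$, and so $t<v_m\le\sigma_m$. Thus $U(m)$ is $\mathcal F_m$-measurable, as is $H_1(m)$. The variable $H_2(m)$ is independent of $\mathcal F_m$.

*Step 1: what regularity forces.* Put $m_1=\lceil z^{1/2}m\rceil$ and $m_2=\lceil zm\rceil$. We claim that, for a deterministic $C_0$, every regular path satisfies
$$U(m)\le C_0H(m),\qquad |\xi_{m_1}|\le C_0\sqrt m\,\big(U(m)+H(m_2)\big)\tag{14}$$
for all large $m$.

For the first inequality, extend a pair $v\prec t$ in the definition of $U(m)$ to an orbit with $t_{1-K}=v$ and $t_{2-K}=t$. By regularity, $Y_1\sim z^{K-1}Y(t)\ge z^{1/4}m$ and $Y_0\le Cm$. Lemma 6 at $k=K-1$ and $k=K-2$ gives the bound.

For the second, take the reference orbit of $m_1$. It has $Y_1\sim z^{3/2}m$, so Lemma 6 applies with $m_2$ in place of $m$:
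$$|Y_{-k}-z^{-k}m_1|\le CH(m_2)\sqrt m\qquad(0\le k<K).$$
Also $Y_{1-K}\sim z^{3/2-K}m$, so $|Y_{1-K}-zY_{-K}|\le U(m)\sqrt m$. Since $\sum_k\alpha_kz^{-k}=1$, it follows that $|d_0|\le C\sqrt m\,(U(m)+H(m_2))$. Now use (8), with $|J_0|\le\sqrt m$ and $R(m_1)\le R(m_2)\le H(m_2)\sqrt{m_2}$. This proves (14).

Let $\mathcal A_m$ be the event (14). We have shown that $P(\mathcal R\setminus\mathcal A_m)\to0$.

*Step 2: future arrivals violate (14).* Fix $\delta\in(0,1/2)$. Choose $L$ with $P(H_1(m)>L)\le\delta$ and $P(H_2(m)>L)\le\delta$ for all $m$. Condition on $\mathcal F_m$, and assume $H_1(m)\le L$.

If $U(m)>2C_0L$, the first inequality of (14) fails whenever $H_2(m)\le L$. This has conditional probability at least $1/2$.

If $U(m)\le2C_0L$, consider the event
$$|\xi_{m_2}-\xi_m|\le\sqrt m,\qquad H_2(m_2)\le L,\qquad \xi_{m_1}-\xi_m>L''\sqrt m .$$
Its first two conditions, with $H_1(m)\le L$, bound $H(m_2)$ by a constant $L'$ that depends only on $L$ and $z$. Take $L''=L+C_0(2C_0L+L')$. Then the second inequality of (14) fails on this event.

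The event is independent of $\mathcal F_m$. The variables $(\xi_{m_1}-\xi_m)/\sqrt m$ and $(\xi_{m_2}-\xi_{m_1})/\sqrt m$ converge to independent non-degenerate normals, and $H_2(m_2)$ is independent of both. So the probability of the event is bounded away from zero for large $m$.

Hence there is $p>0$ such that $P(\mathcal A_m^c\mid\mathcal F_m)\ge p$ on $\{H_1(m)\le L\}$ for all large $m$.

*Step 3: conclusion.* The $\mathcal F_m$ together generate the whole process. So there are $\mathcal R_m\in\mathcal F_m$ with $P(\mathcal R\,\triangle\,\mathcal R_m)\to0$. Then
$$p\,\big(P(\mathcal R_m)-\delta\big)\le P(\mathcal R_m\setminus\mathcal A_m)\to0 .$$
Thus $P(\mathcal R)\le\delta$, and $\delta$ was arbitrary. ∎

### A.5 Proof of Theorem 2

Use the same arrivals, turn counts and tool times for every $s$. It suffices to show that, almost surely, the claims hold for all large $s$.

Let $s\ge s_0$, so that $I(t)=\min(t,s)$. Take the shift $y=\lambda s/(\rho-1)$. Then
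$$\kappa\Big(X_n-\sum_k\alpha_kX_{n-k}\Big)=d_n-\lambda s .$$
Every reference orbit has $t_1\ge s$, so $J_0\le s$ and $J_K=s$. By (7) and (8), Lemma 5 applies for large $s$ with $m=1$ and $h=CH_0$.

*The first cohort.* Take an orbit with $t_0=s$. At most $B$ requests start by time $s$, so Lemma 2(ii) gives $Y_{-1}\le B+1$. Here $J_0=s$, and (7) gives
$$Y_0\ge\lambda s/\kappa-o(s)=(\Lambda-1-o(1))\,y\qquad(s\to\infty).$$
By (10), $Q(Y_0)\ge\Lambda-o(1)$. Fix a small $\delta>0$ with $\Lambda-\delta>z^K$, which (9) allows. Since $hy^{-1/4}\to0$, Lemma 5 shows that $\limsup_iQ(i)>\Lambda-\delta$ for all large $s$.

*Its recurrence.* Fix such an $s$ and let $i\to\infty$. On the reference orbit of $i$, (11) reads
$$X_0\le\Lambda X_{-K}-\sum_{k<K}\theta_k(X_{-k}-X_{-K})+o(i).$$
So $Q(i)\le\Lambda+o(1)$. Now restrict to the infinitely many $i$ with $Q(i)>\Lambda-\delta$, and write $x=X_{-K}$. For large $i$ the same inequality forces
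$$X_{-k}=(1+O(\delta))x\quad(1\le k\le K),\qquad X_0=(\Lambda+O(\delta))x ,$$
with deterministic constants. For $0\le j<K$, (10) gives $X_0\le X_j\le(\Lambda+o(1))X_{j-K}$. So $X_j=(\Lambda+O(\delta))x$ as well.

The shift and the stall are $o(x)$, so (6) gives
$$\lambda t_j=\big(\rho+(\Lambda-1)(a_1+\dots+a_j)+O(\delta)\big)\,x\qquad(0\le j\le K).$$
By the definition of an orbit, $W(t_1)\le t_1-t_0$ and $W(t_K-)\ge t_K-t_{K-1}$. Dividing by $t_1$ and $t_K$, and taking $\delta$ small, proves (a).

For a step budget, (6) gives $F(t_{K-1})-F(t_0)=Y_{-1}-Y_{-K}+o(x)=O(\delta)x$. Also $t_{K-1}/t_0=1+(\Lambda-1)(1-a_K/\rho)+O(\delta)$. This proves (b). ∎

## Appendix B. The fluid model: proofs

**Uniqueness under FIFO.** If all weights are 1, all $g_k$ equal one map $g$. By (3), the positive numbers $t_{-n}=g^n(t)$ satisfy $t_j=\sum_ka_kt_{j-k}$ for $j\le0$. By (PF), $g(t)=t/z_0$.

**The characteristic function.** Put $\mu_k=1-w_k\nu\in(0,1)$. The slope $\nu$ is determined by $\sum_ka_k\mu_1\cdots\mu_k=1$. Define
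$$\chi(\zeta)=\sum_ka_k\mu_1\cdots\mu_k\sum_{l\le k}\frac{w_l}{\mu_l}(\mu_{l+1}\cdots\mu_k)^\zeta,\qquad P(x_2,\dots,x_K)=\sum_kb_k\sum_{l\le k}x_{l+1}\cdots x_k,$$
with empty products equal to 1. To first order, a perturbation $t^{1+\zeta}$ of $W=\nu t$ changes the left side of (3) by $-\chi(\zeta)t^{1+\zeta}$. As the weights tend to 1,
$$\chi(\zeta)=z_0P(\mu_2^\zeta,\dots,\mu_K^\zeta)+o(1)\quad\text{uniformly on }\operatorname{Re}\zeta\ge0.\tag{15}$$

*Proof of Theorem 4. Step 1: a growing mode.* Let $p(r)$ be the value of $P$ at $x_{j+1}=-r$ and $x_k=r$ for all other $k$. Then $p(0)=1$, and by (4),
$$p(1)=\sum_kkb_k-2j\sum_{k>j}b_k<0 .$$
So $p(z_0^{-\zeta_0})=0$ for some real $\zeta_0>0$.

Write $\log\mu_{j+1}/\log\mu_1=1+\eta$. Then $\eta\ne0$, and $\eta\to0$ as $\varepsilon\to0$. Choose an integer $n$ with $|n\eta-1/2|\le|\eta|$, and put $\Omega=2\pi n/\log\mu_1$. Then $\mu_k^{\mathrm i\Omega}=1$ for $k\ne j+1$, while $\mu_{j+1}^{\mathrm i\Omega}\to-1$.

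By (15), $\chi(\zeta+\mathrm i\Omega)\to z_0\,p(z_0^{-\zeta})$ locally uniformly on $\operatorname{Re}\zeta>0$. By Hurwitz's theorem, $\chi$ has a zero with real part above $\zeta_0/2$ for all small $\varepsilon\ne0$.

Fix such an $\varepsilon$. As $\operatorname{Re}\zeta\to\infty$, $\chi$ tends uniformly to a positive constant. So the real parts of its zeros have a finite supremum. Choose a zero $\zeta$ whose real part exceeds half that supremum. Then $\operatorname{Re}\zeta>c:=\zeta_0/4$, and $\zeta$ is not real because $\chi$ is positive on the reals.

By this choice, $\chi(p\zeta+q\bar\zeta)\neq0$ for all integers $p,q\ge0$ with $p+q\ge2$. These numbers tend to a positive constant as $p+q\to\infty$, so they are bounded away from zero.

*Step 2: an exact solution.* Let $\mathcal B$ be the Banach algebra of power series in $(x,x')$ with absolutely summable coefficients. For small $\psi\in\mathcal B$ without constant term, put
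$$f_k=\mu_k-w_k\psi,\qquad \Gamma_k=\big(xf_k^{\zeta},\ x'f_k^{\bar\zeta}\big),$$
$$\mathcal N(\psi)=\sum_ka_k\prod_{l\le k}f_l\circ\Gamma_{l+1}\circ\dots\circ\Gamma_k-1 .$$
Suppose that $W(t)=t\big(\nu+\psi(t^\zeta,t^{\bar\zeta})\big)$ is real. Then $g_k(t)=tf_k(t^\zeta,t^{\bar\zeta})$, and $g_k$ acts on the pair $(t^\zeta,t^{\bar\zeta})$ as $\Gamma_k$. So $\mathcal N(\psi)=0$ implies (3).

For small $\psi$, both components of $\Gamma_k$ have norm near $\mu_k^{\operatorname{Re}\zeta}<1$. Substitution $(f,\Gamma)\mapsto f\circ\Gamma$ is analytic where both components of $\Gamma$ have norm below 1, since its series converges locally uniformly there. Hence $\mathcal N$ is analytic near 0, with $\mathcal N(0)=0$. At $\psi=0$ the $f_l$ are constants, so the variation of the $\Gamma_k$ contributes nothing to the derivative:
$$D\mathcal N(0)\,x^px'^q=-\chi(p\zeta+q\bar\zeta)\,x^px'^q .$$

Take $\psi=\frac\delta2(x+x')+\phi$, with $\phi$ in the subspace $\mathcal B_2$ of series of order at least 2. The constant term of $\mathcal N(\psi)$ vanishes. Its linear part is $-\frac\delta2\big(\chi(\zeta)x+\chi(\bar\zeta)x'\big)=0$. So $\mathcal N(\psi)\in\mathcal B_2$.

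By Step 1, $D\mathcal N(0)$ is invertible on $\mathcal B_2$. The implicit function theorem gives, for each small $\delta$, a unique small $\phi$ with $\mathcal N(\psi)=0$, and $\|\phi\|=O(|\delta|)$.

The involution $\psi(x,x')\mapsto\overline{\psi(\bar x',\bar x)}$ commutes with $\mathcal N$. For real $\delta$, uniqueness makes $\psi$ invariant under it, so $W$ is real. On $(0,1/2]$ we have $|t^\zeta|\le2^{-\operatorname{Re}\zeta}<1$. There $W$ is smooth, and both $W(t)/t$ and $W'(t)$ equal $\nu+O(|\delta|)$. So for small $\delta$, $W$ is a fluid solution with the stated expansion.

*Step 3: the 20-turn budget.* With $j=10$, condition (4) reads
$$\sum_{k=1}^{10}kL_kz_0^{10-k}<\sum_{k=11}^{19}(20-k)L_kz_0^{10-k}.$$
The left side increases with $z_0$ and the right side decreases. At $z_0=1.05$ the left side is below 366,000 and the right side is above 381,000. This root corresponds to the load $\rho=\sum_kL_k\big/\sum_kL_k1.05^{-k}>1.83$. Since $z_0$ increases with $\rho$, condition (4) holds for $1<\rho\le1.8$. ∎

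*Proof of Remark 2.* For $|x_k|\le1$, put $q_0=0$, $q_1=1$ and $q_k=1+x_kq_{k-1}$ for $k\ge2$. Then $P=\sum_kb_kq_k$ and $|q_k|\le k$. From $|q_k-1|\le|q_{k-1}|$ we get $2\operatorname{Re}q_k\ge1+|q_k|^2-|q_{k-1}|^2$. Summing by parts, with $b_{K+1}=0$,
$$2\operatorname{Re}P\ge1+\sum_k(b_k-b_{k+1})|q_k|^2\ge1-\sum_kk^2(a_{k+1}-a_k)^+>0 .$$
Here we used $b_{k+1}-b_k\le(a_{k+1}-a_k)^+$, which holds because $z_0>1$. By (15), $\chi$ has no zero with $\operatorname{Re}\zeta\ge0$ when the weights are near 1.

For the standard workload, $\sum_kL_kG_k>154{,}000$, and
$$\sum_kk^2\big(L_{k+1}G_{k+1}-L_kG_k\big)^+=\sum_{k=1}^{11}k^2\Big(\frac{14}{15}\Big)^{k-1}\frac{7750-650k}{15}<48{,}300 .$$
The ratio of the second sum to the first is below $0.32$. ∎
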